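\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Multivariate Super-Resolution without $T^*$-Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of a nonnegative measure on $[0,1]^d$ from a
blurred, pixelized and noisy image. Kurmanbek and Robeva showed that, if the
point-spread function is a product of univariate functions, then every
nonnegative measure consistent with the image is close to the true one in the
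generalized Wasserstein distance. Their theorem assumes a Tchebychev system
($T$-system) condition and three families of $T^*$-system conditions. We give a
short, elementary proof that uses the $T$-system condition alone. The idea is to
let the dual certificate exceed its target by a small amount at the point
sources. It can then be written as an interpolant plus a large multiple of one
nonnegative polynomial. The proof needs only $2K+1$ pixels per axis for $K$
sources, and it makes no use of separation.
\end{abstract}

\noindent\textbf{Keywords.} Super-resolution, Tchebychev systems, Generalized
Wasserstein distance, Dual certificates, One-sided approximation

\section{Introduction}

An imaging device blurs each point source of light and records the result on
finitely many pixels. Super-resolution asks for the positions and intensities of
the sources, given this record and the blurring (point-spread) function. For
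signed intensities, recovery guarantees require the sources to be well
separated~\cite{CF}. For nonnegative intensities this requirement can often be
dropped.

In one dimension, exact recovery without separation was proved under Tchebychev
system conditions in~\cite{dCG,SRR}, and an early stability result appears
in~\cite{DG}. Eftekhari, Tanner, Thompson, Toader and Tyagi~\cite{ETTTT} showed
that nonnegativity is the only constraint needed, and they introduced
$T^*$-systems in order to treat noise. Their analysis was carried to two
dimensions by Eftekhari, Bendory and Tang~\cite{EBT}, and to all dimensions by
Kurmanbek and Robeva~\cite{KR}.

The proof in~\cite{KR} follows~\cite{ETTTT,EBT}, and we know of no later
simplification. It estimates the errors near the sources and away from them with
two different dual certificates, both built from $T^*$-systems. One of these is
a sum over the $d^K$ ways of assigning $K$ sources to $d$ coordinates, and is
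bounded below by a combinatorial case analysis. Here we prove the main theorem
of~\cite{KR} (Theorem~3.7 there) without the $T^*$-systems, the division into
near and far errors, or the sum over assignments.

\subsection*{Mathematical setup}

Let $\I=[0,1]$ and $[n]=\{1,\dots,n\}$, and fix integers $d,K,M\ge1$. All
measures are finite Borel measures on $\I^d$. A nonnegative measure is
\emph{$K$-sparse} if it is supported on at most $K$ points.

The point-spread function is a product
$\psi^{(1)}(\xi_1)\cdots\psi^{(d)}(\xi_d)$ of continuous functions, and the
pixels form a grid with coordinates $x^{(i)}_1,\dots,x^{(i)}_M$ on the $i$th
axis. Put $\psi^{(i)}_m(t)=\psi^{(i)}(x^{(i)}_m-t)$. For
$\theta=(t_1,\dots,t_d)\in\I^d$ and a signed measure $h$, define the tensors
\[
\Psi(\theta)=\big[\psi^{(1)}_{m_1}(t_1)\cdots\psi^{(d)}_{m_d}(t_d)
\big]_{m_1,\dots,m_d=1}^M,
\qquad
\Psi h=\int_{\I^d}\Psi(\theta)\,h(\mathrm d\theta).
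\]
The unknown is a nonnegative measure $\mu$. We observe an image
$y\in(\R^M)^{\otimes d}$ with
\begin{equation}\label{eq:noise}
\|y-\Psi\mu\|_F\le\delta,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm and $\delta\ge0$ is the noise level.

A \emph{polynomial} on $\I^d$ is a function
$P(\theta)=\langle b,\Psi(\theta)\rangle$ with a coefficient tensor
$b\in(\R^M)^{\otimes d}$. Thus $\int P\dd h=\langle b,\Psi h\rangle$. If $p_i$
lies in the span of $\{\psi^{(i)}_m\}_{m=1}^M$ for each $i$, then
$p_1(t_1)\cdots p_d(t_d)$ is a polynomial.

\subsection*{Summary of results}

As in~\cite{KR}, we study the following feasibility program with tolerance
$\delta'\ge0$:
\begin{equation}\label{eq:program}
\textit{find a nonnegative measure $\hat\mu$ on $\I^d$ with }\
\|y-\Psi\hat\mu\|_F\le\delta'.
\end{equation}

Section~\ref{sec:noiseless} contains our only certificate construction,
Lemma~\ref{lem:cert}. It says that a bounded function, continuous at $K$ given
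points, lies below a polynomial that exceeds it by as little as we please at
those points. Exact recovery in the \emph{noiseless case}
(Theorem~\ref{thm:noiseless}) follows at once.

Section~\ref{sec:noisy} treats the \emph{noisy case}. We bound the recovery error
by the integral of one explicit function and apply Lemma~\ref{lem:cert} to that
function. This gives Theorem~\ref{thm:noisy}, which contains the main theorem
of~\cite{KR} and has fewer hypotheses.

The ingredients have precedents. Bounding an integral by a polynomial majorant
is the classical method of Chebyshev, Markov and Krein~\cite{KS}, and Wu and
Yang~\cite{WY} use it for Wasserstein bounds on the line. Allowing a small slack
and then adding a large multiple of a nonnegative polynomial is the device in
the proof of Korovkin's theorem~\cite{Kor}; see~\cite{Mic} for Tchebychev
systems of any size. For algebraic polynomials in several variables, Garc\'ia,
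Hern\'andez, Junca and Velasco~\cite{GHJV} combine a sum of squares with
interpolation on its zero set, and they consider grids. Transport distances are
estimated through the mass near each source in~\cite{ETTTT,HSW}. Our
contribution is to combine these ideas so that they replace the $T^*$-system
theory.

Full proofs are in the appendices. Apart from elementary analysis and linear
algebra, the only fact they quote is the triangle inequality for the generalized
Wasserstein distance.

\section{The noiseless case}\label{sec:noiseless}

We begin with the hypothesis on the imaging device.

\begin{definition}[$T$-system]
Continuous functions $\phi_1,\dots,\phi_M:\I\to\R$ form a \emph{$T$-system} if
$\det[\phi_m(\tau_j)]_{j,m=1}^M\ne0$ whenever $\tau_1,\dots,\tau_M\in\I$ are
distinct. Their linear combinations are the \emph{polynomials} of the system.
\end{definition}

The invertibility of these matrices has two immediate consequences.
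\begin{itemize}
\item[(T1)] A polynomial with a nonzero coefficient vector has at most $M-1$
zeros in $\I$.
\item[(T2)] Any values prescribed at $M$ or fewer points of $\I$ are attained by
some polynomial.
\end{itemize}
Monomials form a $T$-system, and so do distinct translates of a
Gaussian~\cite{KS}. Our standing assumption is that
\begin{equation}\label{eq:T}
M\ge2K+1\quad\text{and}\quad
\{\psi^{(i)}_m\}_{m=1}^M\text{ is a $T$-system for every }i\in[d].
\end{equation}
The next result is \cite[Theorem~2.2]{KR}, with sources now allowed on the
boundary of $\I^d$.

\begin{theorem}[Noiseless measurements]\label{thm:noiseless}
Assume~\eqref{eq:T}. If $\mu$ is a $K$-sparse nonnegative measure and
$y=\Psi\mu$, then program~\eqref{eq:program} with $\delta'=0$ has $\mu$ as its
only solution.
\end{theorem}

We derive it from two lemmas, proved in Appendices~\ref{app:uni}
and~\ref{app:cert}.

\begin{lemma}[A nonnegative univariate polynomial]\label{lem:uni}
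Let $\{\phi_m\}_{m=1}^M$ be a $T$-system with $M\ge2K+1$, and let
$t_1,\dots,t_K\in\I$, with repetitions allowed. Then some polynomial $q\ge0$ of
the system vanishes at $t_1,\dots,t_K$ and has at most $M-1$ zeros.
\end{lemma}

This is the easy part of the classical theorem on prescribed zeros
\cite[Chapter~I, Theorem~5.1]{KS}, since $q$ may have zeros other than the
$t_k$. Such zeros do no harm, because (T2) lets us interpolate on all the zeros
of $q$.

\begin{lemma}[Dual certificate with slack]\label{lem:cert}
Assume~\eqref{eq:T}. Let $\Theta\subset\I^d$ have at most $K$ points, let
$f:\I^d\to\R$ be a bounded function that is continuous at each point of
$\Theta$, and let $\eta>0$. Then there is a polynomial $P$ such that
\[
P\ge f\ \text{ on }\I^d
\qquad\text{and}\qquad
P=f+\eta\ \text{ on }\Theta.
\]
\end{lemma}

To deduce Theorem~\ref{thm:noiseless}, let $\hat\mu$ be a solution, and apply
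Lemma~\ref{lem:cert} to the support of $\mu$ and any continuous $f$. Since
$\hat\mu\ge0$ and $\Psi\hat\mu=\Psi\mu$,
\[
\int f\dd\hat\mu\le\int P\dd\hat\mu=\int P\dd\mu=\int f\dd\mu+\eta\,\mu(\I^d).
\]
Let $\eta\to0$, and then replace $f$ by $-f$. The two measures give every
continuous function the same integral, so $\hat\mu=\mu$.

\section{The noisy case}\label{sec:noisy}

Now $\mu$ is any nonnegative measure and $\delta$ may be positive. We recall
three notions from~\cite{KR} before stating the main theorem. Write
$\|\cdot\|_{TV}$ for the total variation norm. For nonnegative measures
$z_1,z_2$ of equal mass, the Wasserstein distance $d_W(z_1,z_2)$ is the infimum
of $\int\|\theta-\theta'\|_1\,\gamma(\mathrm d\theta,\mathrm d\theta')$ over
nonnegative measures $\gamma$ on $\I^d\times\I^d$ with marginals $z_1$
and~$z_2$.

\begin{definition}[Generalized Wasserstein distance]
For nonnegative measures $\mu_1,\mu_2$, set
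\begin{equation}\label{eq:GW}
d_{GW}(\mu_1,\mu_2)=\inf_{z_1,z_2}
\big(\|\mu_1-z_1\|_{TV}+d_W(z_1,z_2)+\|z_2-\mu_2\|_{TV}\big),
\end{equation}
where $z_1,z_2$ range over nonnegative measures of equal mass.
\end{definition}

This is a metric~\cite{PR}. Because $z_1$ and $z_2$ have equal mass, the
definition also gives
\begin{equation}\label{eq:mass}
\|\mu_2\|_{TV}\le\|\mu_1\|_{TV}+d_{GW}(\mu_1,\mu_2).
\end{equation}

\begin{definition}[Separation and residual]
Let $\epsilon\in(0,1/2]$. A sparse measure is \emph{$\epsilon$-separated} if, in
every coordinate, its atoms are at least $\epsilon$ away from one another and
from $0$ and $1$. Let $\mu_{K,\epsilon}$ be a $K$-sparse, $\epsilon$-separated
nonnegative measure nearest to $\mu$ in $d_{GW}$. The \emph{residual} is
$R(\mu,K,\epsilon)=d_{GW}(\mu,\mu_{K,\epsilon})$.
\end{definition}

\begin{definition}[Smoothness]
We call $\Psi$ \emph{$L$-Lipschitz} if
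$\|\Psi\mu_1-\Psi\mu_2\|_F\le L\,d_{GW}(\mu_1,\mu_2)$ for all nonnegative
measures $\mu_1,\mu_2$.
\end{definition}

Our proof uses neither the separation nor the optimality of $\mu_{K,\epsilon}$,
so we state the theorem for an arbitrary sparse approximation $\nu$.

\begin{theorem}[Noisy measurements]\label{thm:noisy}
Assume~\eqref{eq:T}, and let $\Psi$ be $L$-Lipschitz. Let $\mu$ be a nonnegative
measure and let $y$ satisfy~\eqref{eq:noise}. Let $\nu$ be a $K$-sparse
nonnegative measure, put $R=d_{GW}(\mu,\nu)$, and let $\eta>0$. Then, for any
$\delta'\ge0$, every solution $\hat\mu$ of program~\eqref{eq:program} satisfies
\begin{equation}\label{eq:main}
d_{GW}(\mu,\hat\mu)\le C(\delta+\delta')+\eta\|\mu\|_{TV}+(1+\eta+CL)R.
\end{equation}
The constant $C$ is given in~\eqref{eq:C}. It depends only on $\eta$, the
support of $\nu$ and the functions $\psi^{(i)}_m$.

In particular, for $\nu=\mu_{K,\epsilon}$, $\eta=\epsilon$ and
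$\delta'=\delta+L\,R(\mu,K,\epsilon)$,
\begin{equation}\label{eq:KR}
d_{GW}(\mu,\hat\mu)\le c_1\delta+c_2(\epsilon)+c_3R(\mu,K,\epsilon),
\end{equation}
where $c_1=2C$, \ $c_2(\epsilon)=\epsilon\|\mu\|_{TV}$ and
$c_3=1+\epsilon+2CL$.
\end{theorem}

Inequality~\eqref{eq:KR} is the conclusion of \cite[Theorem~3.7]{KR}. The two
statements compare as follows.
\begin{itemize}
\item \emph{Hypotheses.} Conditions 2--4 of that theorem, which are the
$T^*$-system conditions, are dropped. The requirement $M\ge2K+2$ is relaxed to
$M\ge2K+1$.

\item \emph{Tolerance.} The proof in~\cite{KR} takes $\delta'=\delta+LR$, as we
do, whereas the statement there reads $\delta'\ge(1+LR)\delta$. No bound can be
uniform over all such $\delta'$, since any given nonnegative measure is feasible
once $\delta'$ is large. Inequality~\eqref{eq:main} covers every choice. For
example, $\delta'=(1+LR)\delta$ gives~\eqref{eq:KR} with $c_1=(2+LR)C$ and the
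same $c_2,c_3$.

\item \emph{Constants.} In~\cite{KR},
$c_2(\epsilon)=(2\epsilon+6\alpha(\epsilon))\|\mu\|_{TV}$ with
$\alpha(\epsilon)\ge0$, so our $c_2$ is at most half as large. In both papers
$c_1$ and $c_3$ are expressed through the Frobenius norms of the coefficients of
the certificates constructed in the proof.
\end{itemize}

\noindent\textit{\textbf{Outline of the proof of Theorem~\ref{thm:noisy}.}}
Move all the mass of $\hat\mu$ to the nearest atoms of $\nu$, and then correct
the amplitudes. The total cost equals $\int f\dd(\hat\mu-\nu)$, where $f$ is one
of at most $2^K$ explicit functions. Replacing $f$ by the polynomial of
Lemma~\ref{lem:cert} gives the following proposition (Appendix~\ref{app:stab}).
The theorem then follows by the triangle inequality (Appendix~\ref{app:main}).

\begin{proposition}[Error relative to a sparse measure]\label{prop:stab}
Assume~\eqref{eq:T}. Let $\Theta\subset\I^d$ have at most $K$ points and let
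$\eta>0$. There is a constant $C=C(\Theta,\eta)$ such that
\begin{equation}\label{eq:stab}
d_{GW}(\hat\mu,\nu)\le C\,\|\Psi(\hat\mu-\nu)\|_F+\eta\|\nu\|_{TV}
\end{equation}
for all nonnegative measures $\hat\mu$ on $\I^d$ and $\nu$ on $\Theta$.
\end{proposition}

The constants in~\cite{KR} depend on $\mu$. The next statement removes this
dependence from $c_1$ and $c_3$. It is proved in Appendix~\ref{app:unif} and is
not needed for Theorem~\ref{thm:noisy}.

\begin{corollary}[Uniform constants]\label{cor:unif}
Assume~\eqref{eq:T}, and let $\Psi$ be $L$-Lipschitz. Then \eqref{eq:stab}
and~\eqref{eq:main} hold with a constant $C$ that depends only on $K$, $\eta$
and the functions $\psi^{(i)}_m$.
\end{corollary}

\section{Discussion}

The $T$-system condition that gives exact recovery also gives stable recovery,
in every dimension and from the same number of pixels. The $T^*$-systems
in~\cite{ETTTT,EBT,KR} serve to produce univariate polynomials that dominate
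step functions and meet them exactly at the sources. Exact contact is
unnecessary. A slack of $\epsilon$ costs $\epsilon\|\nu\|_{TV}$, and the desired
bound already contains a term of that size.

Like~\cite{KR}, we give no numerical bound on the norms of the certificates, and
we do not claim that ours are smaller. The constant $C$ may grow as $\eta\to0$.
Estimating it requires quantitative information about the point-spread function,
such as the growth of the polynomial in Lemma~\ref{lem:uni} near its zeros.

The product form of the point-spread function enters only in
Appendix~\ref{app:cert}. There it supplies a nonnegative polynomial whose zero
set is finite, contains the sources, and admits interpolation of arbitrary
values. For point-spread functions that do not factorize, a case left open
in~\cite{KR}, it would be enough to find one such polynomial.

\appendix

\section{Proof of Lemma~\ref{lem:uni}}\label{app:uni}

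We use the classical method of merging the zeros of a determinant. Let
$D(x_1,\dots,x_M)=\det[\phi_m(x_j)]_{j,m=1}^M$. On tuples of distinct points of
$\I$, the quotient $D(x_1,\dots,x_M)/\prod_{i<j}(x_i-x_j)$ is symmetric,
continuous and nonzero. The increasing tuples form a convex set, so the quotient
has constant sign.

Now let $\tau_1,\dots,\tau_{M-1}\in\I$ be distinct. By the above, a suitable
multiple $q$ of the nonzero polynomial $t\mapsto D(t,\tau_1,\dots,\tau_{M-1})$
has a coefficient vector of length one and satisfies
\begin{equation}\label{eq:sign}
q(\tau_j)=0\quad(j\in[M-1]),
\qquad
q(t)\prod_{j=1}^{M-1}(t-\tau_j)\ge0\quad(t\in\I).
\end{equation}
These conditions are preserved when the nodes and the coefficient vectors
converge. Tuples of distinct nodes are dense in $\I^{M-1}$, and the unit sphere
is compact. Hence such a $q$ exists for \emph{every} $\tau\in\I^{M-1}$.

Take $\tau=(t_1,t_1,\dots,t_K,t_K,0,\dots,0)$, which is possible because
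$M-1\ge2K$. The product in~\eqref{eq:sign} is $t^{M-1-2K}\prod_k(t-t_k)^2$, and
it is positive at all but finitely many points of $\I$. So $q\ge0$ by
continuity. Finally, $q$ vanishes at each $t_k$, and it has at most $M-1$ zeros
by~(T1). \qed

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}

We use the following observation twice.
\begin{itemize}
\item[$(*)$] On a compact space, let $q\ge0$ be continuous and let $g$ be
bounded. If $g\le0$ on an open set $U$ containing the zeros of $q$, then
$g\le\lambda q$ for some $\lambda\ge0$.
\end{itemize}
Indeed, any $\lambda\ge0$ works on $U$, and $q$ is bounded away from zero on the
compact complement of $U$.

For each $i\in[d]$, Lemma~\ref{lem:uni} gives a polynomial $q_i\ge0$ of the
$i$th system whose zero set $Z_i$ has at most $M-1$ points and contains the
$i$th coordinates of the points of $\Theta$. By (T2), some polynomial $p_i$ of
that system equals $2$ on $Z_i$. Applying $(*)$ to $q_i$ and $g=1-p_i$, we get a
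polynomial $u_i=p_i+\lambda_iq_i\ge1$. Therefore
\[
Q(t_1,\dots,t_d)=\sum_{i=1}^d q_i(t_i)\prod_{j\ne i}u_j(t_j)
\]
is a nonnegative polynomial whose zero set is the grid
$Z=Z_1\times\dots\times Z_d\supseteq\Theta$.

For each $z\in Z$, a product of $d$ univariate interpolants from (T2) equals $1$
at $z$ and $0$ on the rest of $Z$. A linear combination of these products is a
polynomial $P_0$ with
\[
P_0=f+\eta\ \text{ on }\Theta,
\qquad
P_0=1+\sup f\ \text{ on }Z\setminus\Theta.
\]
Since $P_0$ is continuous and $f$ is continuous at the points of $\Theta$, we
have $f-P_0<0$ on a neighborhood of $Z$. By $(*)$, $f-P_0\le\lambda Q$ for some
$\lambda\ge0$. The polynomial $P=P_0+\lambda Q$ has both required properties.
\qed

\section{Proof of Proposition~\ref{prop:stab}}\label{app:stab}

Adding a point if $\Theta$ is empty, write $\Theta=\{\theta_1,\dots,\theta_n\}$
with distinct $\theta_k$ and $1\le n\le K$. Partition $\I^d$ into Borel sets
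$V_1,\dots,V_n$ by assigning each point to the nearest $\theta_k$, with ties
going to the smallest index. For $s\in\{\pm1\}^n$ define
\[
f_s(\theta)=\|\theta-\theta_k\|_1+s_k\qquad\text{for }\theta\in V_k.
\]
This function is bounded. It is continuous at each $\theta_k$, because $V_k$ is
a neighborhood of $\theta_k$ in $\I^d$. Let
$P_s=\langle b_s,\Psi(\cdot)\rangle$ be the polynomial that Lemma~\ref{lem:cert}
provides for $f_s$, and set
\begin{equation}\label{eq:C}
C=\max_{s\in\{\pm1\}^n}\|b_s\|_F.
\end{equation}

Given $\hat\mu$ and $\nu=\sum_ka_k\delta_{\theta_k}$, choose $s$ so that
$s_k(\hat\mu(V_k)-a_k)=|\hat\mu(V_k)-a_k|$ for all $k$. In~\eqref{eq:GW} take
$z_1=\hat\mu$ and $z_2=\sum_k\hat\mu(V_k)\delta_{\theta_k}$, and transport the
mass in $V_k$ to $\theta_k$. Then
\begin{align*}
d_{GW}(\hat\mu,\nu)
&\le\sum_{k=1}^n\int_{V_k}\|\theta-\theta_k\|_1\,\hat\mu(\mathrm d\theta)
   +\sum_{k=1}^n s_k\big(\hat\mu(V_k)-a_k\big)\\
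&=\int f_s\dd\hat\mu-\int f_s\dd\nu\\
&\le\int P_s\dd\hat\mu-\int(P_s-\eta)\dd\nu\\
&=\langle b_s,\Psi(\hat\mu-\nu)\rangle+\eta\|\nu\|_{TV}.
\end{align*}
The third line uses $\hat\mu\ge0$, $P_s\ge f_s$ on $\I^d$, and $P_s=f_s+\eta$ on
$\Theta$. The Cauchy--Schwarz inequality now gives~\eqref{eq:stab}. \qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:main}

By \eqref{eq:program}, \eqref{eq:noise} and the Lipschitz condition,
\[
\|\Psi(\hat\mu-\nu)\|_F
\le\|\Psi\hat\mu-y\|_F+\|y-\Psi\mu\|_F+\|\Psi\mu-\Psi\nu\|_F
\le\delta'+\delta+LR.
\]
By~\eqref{eq:mass}, $\|\nu\|_{TV}\le\|\mu\|_{TV}+R$. The triangle inequality and
Proposition~\ref{prop:stab}, applied to the support of $\nu$, give
\[
d_{GW}(\mu,\hat\mu)\le R+d_{GW}(\hat\mu,\nu)
\le R+C(\delta+\delta'+LR)+\eta\big(\|\mu\|_{TV}+R\big).
\]
This is~\eqref{eq:main}, and \eqref{eq:KR} follows by substitution. \qed

\section{Proof of Corollary~\ref{cor:unif}}\label{app:unif}

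Fix $(\theta_1,\dots,\theta_K)\in(\I^d)^K$, with repetitions allowed. Put
$C_0=C(\{\theta_1,\dots,\theta_K\},\eta/2)$ and $\rho=\eta/(2+2LC_0)$. Consider
a nonnegative measure $\nu=\sum_ka_k\delta_{\theta'_k}$ with
$\|\theta'_k-\theta_k\|_1<\rho$ for all $k$. The measure
$\nu_0=\sum_ka_k\delta_{\theta_k}$ has the same mass, and
$d_{GW}(\nu_0,\nu)\le\rho\|\nu\|_{TV}$. By Proposition~\ref{prop:stab} and the
Lipschitz condition,
\begin{align*}
d_{GW}(\hat\mu,\nu)
&\le C_0\|\Psi(\hat\mu-\nu_0)\|_F+(\eta/2+\rho)\|\nu\|_{TV}\\
&\le C_0\|\Psi(\hat\mu-\nu)\|_F+(\eta/2+\rho+LC_0\rho)\|\nu\|_{TV},
\end{align*}
and $\eta/2+\rho+LC_0\rho=\eta$. So the constant $C_0$ serves in~\eqref{eq:stab}
for all source locations in an open neighborhood of $(\theta_1,\dots,\theta_K)$.
Finitely many such neighborhoods cover the compact set $(\I^d)^K$, and we take
the largest of their constants. Appendix~\ref{app:main} then
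gives~\eqref{eq:main} with the same constant. \qed

\end{document}
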